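# AN EXPONENTIAL LOWER BOUND FOR LINEAR REDUCTIONS OF ANTICHAIN PROGRAMS TO A SUBMODULAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle and Kern reduce linear programs with submodular constraints on the antichains of a rooted forest to ordinary submodular systems. They ask whether arbitrary orders admit such a reduction when submodularity refers to the reduced meet. We give a negative answer for reductions of subexponential size that transform the objective linearly and end in a single submodular system.

Call an element with several upper neighbors a fork. Fix an order with two forks, or a non-minimal fork, or a fork with three upper neighbors, and add $n$ isolated elements. For a suitable truncated weight function, the smallest ground-set of a reduction has size $\Theta(2^n/\sqrt n)$. Listing all vertices is thus optimal up to a constant factor.

We also give a program on six elements whose polyhedron is not a coordinate projection of any submodular flow polyhedron. Among classes of orders that contain the one-element order and are closed under disjoint unions, each result characterizes the classes of rooted forests.

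*Mathematics Subject Classification.* 90C27, 52B40, 06A07.

*Key words and phrases.* Antichain, base polyhedron, greedy algorithm, lower bound, ordered polymatroid, rooted forest, submodular flow.

## 1. Introduction

The greedy algorithm of Edmonds [1970] has several extensions to ordered ground-sets. Faigle and Kern [1996] treat linear programs with one constraint for each antichain of a rooted forest. Krüger [2000] allows an arbitrary order, with the meet of two antichains replaced by the *reduced meet* of Hoffman [1982]. Ando [2002] describes the resulting submodular functions by the convexity of their Lovász extension, and Kashiwabara and Okamoto [2003] extend the algorithm to convex geometries.

Some of these models are the classical one in other coordinates. Faigle and Kern [1998, Section 6.1] show that a linear substitution turns every submodular program on a rooted forest into a program over a submodular system. They leave open whether programs for the reduced meet on a general order can also be moved to an unordered ground-set.

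The closest later results that we know are positive. Fujishige [2000] represents the polyhedra of Faigle and Kern [2000] by submodular flows. There the order is arbitrary, but the function is submodular on the lattice of ideals and satisfies an additional monotonicity condition. Fujishige and Peis [2012] obtain flow representations for a class of lattice polyhedra. Neither result covers all functions that are submodular for the reduced meet, and we know of no published lower bound for the question.

We show that the reduction breaks down just outside the class of rooted forests. A reduction in our sense may use any submodular system and any linear transformation of the objective. Both may depend on the given function, and neither has to be efficiently computable. Only the optimal values have to be preserved.

Suppose that the order consists of one element with three upper neighbors, together with $n$ isolated elements, and that
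$$f(A)=\min\{|A|,r\},\qquad 3\le r\le n .$$
Then every reduction needs at least $\binom{n-3}{r-3}$ elements. With suitable weights, a bound of this form holds when the four-element order is replaced by any order having two forks, a non-minimal fork, or a fork with at least three upper neighbors (Theorem 5.1). For $r$ near $n/2$ the bound is attained, up to a constant factor, by a matroid of rank one with an element for each vertex.

These polyhedra have only $O(n^2)$ edge directions, so counting edge directions cannot give the bound. We regard a base as a signed measure in the space of the original program. If the measures do not split along a coordinate, they must be combinations of scaled copies of one standard construction. A third moment rules this out, and the splitting yields Pascal's recursion.

Our second result is that Fujishige's representation does not extend to the reduced meet. Already on six elements, the polyhedron need not be a coordinate projection of a submodular flow polyhedron, whatever the size of the network (Theorem 6.1).

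Two limits should be noted. Theorem 5.1 leaves undecided the orders whose only fork is minimal and has two upper neighbors. Moreover, neither theorem excludes reductions that combine additional linear equations with a general projection.

Section 2 fixes the model. Section 3 derives a property of cubic polynomials attached to an order. In Section 4 we pass from reductions to signed measures, and in Section 5 we prove the lower bound. Section 6 deals with submodular flows and with classes of orders.

## 2. Submodular Functions on Antichains

Let $P=(N,\preceq)$ be a finite non-empty order. A *fork* is an element with at least two upper neighbors. $P$ is a *rooted forest* if it has no fork. We call $P$ a *near-forest* if it is a rooted forest, or if it has just one fork and this fork is minimal and has exactly two upper neighbors. Disjoint unions of orders are written with "$+$".

For $S\subseteq N$, let $\chi_S$ be the incidence vector, $\mathrm{id}(S)$ the ideal generated by $S$, and $\mathrm{MAX}(S)$ the set of maximal elements of $S$. We write $x(S)=\sum_{i\in S}x_i$. The set $\mathcal A$ of antichains is ordered by inclusion of the generated ideals. Its join, meet and reduced meet are
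$$A\vee B=\mathrm{MAX}(A\cup B),\quad A\wedge B=\mathrm{MAX}(\mathrm{id}(A)\cap\mathrm{id}(B)),\quad A\sqcap B=(A\wedge B)\cap(A\cup B).$$
An element of $A\cap B$ belongs to both $A\vee B$ and $A\sqcap B$. An element of $A\setminus B$ belongs only to $A\sqcap B$ if it lies in $\mathrm{id}(B)$, and only to $A\vee B$ otherwise. Hence
$$\chi_A+\chi_B=\chi_{A\vee B}+\chi_{A\sqcap B}. \tag{1}$$

We call $f:\mathcal A\to\mathbb R$ *submodular* if $f(\emptyset)=0$ and
$$f(A)+f(B)\ \ge\ f(A\vee B)+f(A\sqcap B)\quad\text{for all }A,B\in\mathcal A .$$
It is *strictly* submodular if the inequality is strict for incomparable $A,B$. Faigle and Kern [1998] impose the inequality only on certain pairs, so our examples also meet their definition. The program under study is
$$\text{(RP)}\qquad h_f(c)=\max\{\langle c,x\rangle\mid x\in Q(f)\},\qquad Q(f)=\{x\in\mathbb R^N\mid x(A)\le f(A)\text{ for all }A\in\mathcal A\}.$$
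We use the validity of the greedy algorithm in the following form (Krüger [2000]; Faigle and Kern [1998, Corollary 3.1 and Proposition 4.2]).

> (G) For every maximal chain $\mathcal C$ of $\mathcal A$, the incidence vectors of its non-empty members form a basis of $\mathbb R^N$. If $f$ is submodular, the vector $x^{\mathcal C}$ with $x^{\mathcal C}(C)=f(C)$ for all $C\in\mathcal C$ lies in $Q(f)$.

Let $c>0$, that is, let all coordinates of $c$ be positive. Starting from the maximal elements, define
$$\psi_i=\max\{\varphi_j\mid j\text{ is an upper neighbor of }i\},\qquad \varphi_i=c_i+\psi_i ,$$
where the empty maximum is $0$. This is a form of the transfer map of Stanley [1986]. For $\tau\ge0$, the set $\{i\mid\varphi_i>\tau\}$ is an ideal, and its maximal elements form the antichain
$$A_\tau=\{i\in N\mid \psi_i\le\tau<\varphi_i\}.$$

**Lemma 2.1.** *If $f$ is submodular and $c>0$, then $h_f(c)=\int_0^\infty f(A_\tau)\,d\tau$.*

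*Proof.* We have $c=\int_0^\infty\chi_{A_\tau}\,d\tau$. So the stated integral bounds $\langle c,x\rangle$ on $Q(f)$. The bound is attained by $x^{\mathcal C}$ for any maximal chain $\mathcal C$ containing all $A_\tau$. ◇

A vector $w$ of positive integers is an *increasing weight* if for every $i\in N$,
$$w_i\ \ge\ \sum\{w_j\mid j\text{ is a lower neighbor of }i\}.$$
It is *strictly increasing* if all these inequalities are strict. Every order has a strictly increasing weight, which can be chosen from the minimal elements upwards.

**Lemma 2.2.** *Let $w$ be increasing and let $\gamma:\mathbb R\to\mathbb R$ be concave with $\gamma(0)=0$. Then $f(A)=\gamma(w(A))$ is submodular. If $w$ is strictly increasing and $\gamma$ is strictly concave, then $f$ is strictly submodular.*

*Proof.* When an ideal grows by one element $i$, its set of maximal elements gains $i$ and loses only lower neighbors of $i$. So $w(A)$ is monotone on $\mathcal A$, and strictly monotone for strictly increasing $w$. Thus $w(A)$ and $w(B)$ lie between $w(A\sqcap B)$ and $w(A\vee B)$. By (1), the two pairs have the same sum. Both claims follow from concavity. ◇

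### 2.1 Reductions

A *submodular system* on a finite set $E$ consists of a family $\mathcal D\subseteq 2^E$ and a function $g:\mathcal D\to\mathbb R$. The family contains $\emptyset$ and $E$ and is closed under union and intersection. The function is submodular for these operations, with $g(\emptyset)=0$. The *base polyhedron* is
$$B(g)=\{z\in\mathbb R^E\mid z(E)=g(E),\ z(S)\le g(S)\text{ for all }S\in\mathcal D\}.$$
We need the classical optimality criterion (see Fujishige [1991, Section 3.2]).

> (B) If $z$ maximizes $\langle p,\cdot\rangle$ over $B(g)$, then every level set $S=\{e\mid p_e\ge\tau\}$ lies in $\mathcal D$ and satisfies $z(S)=g(S)$.

A *reduction* of $f$ consists of a submodular system on some set $E$ and vectors $x^0\in\mathbb R^N$ and $\xi^e\in\mathbb R^N$, $e\in E$, such that
$$h_f(c)=\langle c,x^0\rangle+\max\Big\{\sum_{e\in E}\langle c,\xi^e\rangle z_e\ \Big|\ z\in B(g)\Big\}\quad\text{for all }c>0. \tag{2}$$
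Its *size* is $|E|$.

Every affine map from a base polyhedron onto $Q(f)$ yields a reduction. Submodular polyhedra, polymatroids and generalized polymatroids are projections of base polyhedra with one more element. So they are covered as targets too.

**Example 2.1** (Faigle and Kern [1998]). Let $P$ be a rooted forest, so that $\sqcap$ and $\wedge$ coincide. Put $E=N\cup\{0\}$, and let $\mathcal D$ consist of $E$ and the ideals of $P$. Set $g(E)=0$ and $g(I)=f(\mathrm{MAX}(I))$ for ideals $I$. The substitution $x_i=z(\mathrm{id}(i))$ gives $x(A)=z(\mathrm{id}(A))$ and maps $B(g)$ onto $Q(f)$. This is a reduction of size $|N|+1$.

**Example 2.2.** Suppose that $h_f(c)=\max_{e\in E}\langle c,\xi^e\rangle$ for all $c>0$. For instance, the $\xi^e$ may be the vertices of $Q(f)$. Then the uniform matroid of rank one on $E$ gives a reduction.

## 3. Chambers and Power Sums

**Assumption:** In Sections 3–5, $w$ is an increasing weight on $P$. If $P$ contains a chain with three elements, $w$ is strictly increasing. We put $W=w(\mathrm{MAX}(N))$.

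For $c>0$, the integer $w(A_\tau)$ decreases from $W$ to $0$ as $\tau$ grows. Hence there are unique numbers $\lambda_1(c)\ge\dots\ge\lambda_W(c)>0$ with
$$w(A_\tau)=|\{y\mid\lambda_y(c)>\tau\}|\quad\text{for all }\tau\ge0. \tag{3}$$
Multiplying by $k\tau^{k-1}$ and integrating, we obtain the power sums
$$p_k(c):=\sum_{y=1}^W\lambda_y(c)^k=\sum_{i\in N}w_i\big((c_i+\psi_i)^k-\psi_i^k\big). \tag{4}$$

Let $\sigma$ be a linear extension of $P$, with smaller elements listed first. Its *chamber* is the set of all $c>0$ for which $\varphi$ decreases strictly along $\sigma$. The chamber is open. It is non-empty, since we may prescribe $\varphi$ and put $c=\varphi-\psi$.

The *$\sigma$-path* of $i$ starts at $i$ and always moves to the upper neighbor that comes first in $\sigma$, until it reaches a maximal element. On the chamber, $\varphi_i$ is the sum of $c$ over this path, and each $\lambda_y$ equals a fixed $\varphi_i$. So there are vectors $\lambda^\sigma_y\in\mathbb R^N$ with $\lambda_y(c)=\langle c,\lambda^\sigma_y\rangle$ on the chamber. Define the polynomials
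$$p_k^\sigma(c)=\sum_{y=1}^W\langle c,\lambda_y^\sigma\rangle^k .$$
For $k=1$, equation (4) gives
$$\lambda_1^\sigma+\dots+\lambda_W^\sigma=w\quad\text{for every }\sigma. \tag{5}$$

In a rooted forest, no $p_k^\sigma$ depends on $\sigma$. A much weaker property already forces $P$ to be close to a forest.

**Proposition 3.1.** *Suppose that there is a linear form $\beta$ such that the polynomial $p_3^\sigma+\beta p_2^\sigma$ is the same for all $\sigma$. Then $P$ is a near-forest.*

*Proof.* Let $a$ be any fork and let $u,v$ be any two of its upper neighbors. The ideal $I=\mathrm{id}(\{u,v\})\setminus\{u,v\}$ contains no upper neighbor of $a$. Let $\sigma$ list first $I$, then $u$, then $v$, and then the other elements. Let $\sigma'$ arise by exchanging $u$ and $v$. Write $\varphi_i,\psi_i$ for the linear forms valid on the chamber of $\sigma$, and $\psi_i'$ for those of $\sigma'$.

Let $D$ be the set of elements whose $\sigma$-path and $\sigma'$-path differ. Then $a\in D$. For $i\in D$, the two paths have a common initial part, after which one moves to $u$ and the other to $v$. In particular, all members of $D$ lie below both $u$ and $v$, and $u,v\notin D$. Therefore $\psi_i-\psi_i'$ is zero for $i\notin D$, and is the non-zero form $\varphi_u-\varphi_v$ for $i\in D$. By (4),
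$$p_2^\sigma-p_2^{\sigma'}=2(\varphi_u-\varphi_v)\sum_{i\in D}w_ic_i,$$
$$p_3^\sigma-p_3^{\sigma'}=3(\varphi_u-\varphi_v)\sum_{i\in D}w_ic_i(c_i+\psi_i+\psi_i').$$
With $\tilde\beta=-2\beta/3$, the hypothesis becomes the polynomial identity
$$\sum_{i\in D}w_ic_i(c_i+\psi_i+\psi_i')=\tilde\beta\sum_{i\in D}w_ic_i. \tag{6}$$

For $i\in D$, compare the coefficients of $c_i^2$. They show that $c_i$ has coefficient $1$ in $\tilde\beta$. If $i,j\in D$ are distinct, the right side of (6) thus contains $c_ic_j$ with coefficient $w_i+w_j$. On the left, this coefficient is zero unless one of the two elements, say $j$, lies on a path of the other. In that case $j$ lies on the common initial part of both paths of $i$, and the coefficient is $2w_i$. So $w_i=w_j$ and $i\prec j\prec u$, contrary to the Assumption. We conclude that
$$D=\{a\}\quad\text{and}\quad\tilde\beta=c_a+\varphi_u+\varphi_v .$$

The support of $\tilde\beta$ now has the least element $a$. After removing $a$, its minimal elements are $u$ and $v$. Since $\tilde\beta$ does not depend on our choices, $a$ is the only fork and $u,v$ are its only upper neighbors. A lower neighbor of $a$ would have $a$ as its only upper neighbor and would belong to $D$. So $a$ is minimal. ◇

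## 4. Truncated Weights and Liftings

Let $Z$ be a set of $n$ isolated elements, each of weight $1$. For an integer $r$ with $W\le r\le n$, consider the function
$$f_r(A)=\min\{w(A),r\}$$
on the antichains of $P+Z$. It is submodular by Lemma 2.2. We write objectives as $(c,t)\in\mathbb R^N\times\mathbb R^Z$ and put $h=h_{f_r}$. Lemma 2.1 and (3) give, for $(c,t)>0$,
$$h(c,t)=\text{the sum of the $r$ largest numbers among }\lambda_1(c),\dots,\lambda_W(c)\text{ and }t_j\ (j\in Z). \tag{7}$$

We define a graph $\Gamma(Z,r)$. Its nodes are the points
$$x(\sigma,y,T)=(\lambda_1^\sigma+\dots+\lambda_y^\sigma,\ \chi_T),\qquad 0\le y\le W,\quad T\subseteq Z,\quad |T|=r-y .$$
A node determines $T$ and its *level* $y$. Nodes of level $0$ do not depend on $\sigma$, and by (5) neither do those of level $W$. There are two kinds of edges:

(i) An *exchange edge* joins $x(\sigma,0,T)$ and $x(\sigma,0,T-i+j)$, where $i\in T$ and $j\notin T$. It *moves* $i$ and $j$.

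(ii) A *level edge* joins $x(\sigma,y,T)$ and $x(\sigma,y+1,T-i)$, where $i\in T$ and $y<W$. It *moves* $i$.

The graph is connected, since level edges lead from every node to level $0$, which is connected by exchange edges.

For $j\in Z$, let $\Gamma_j^1$ and $\Gamma_j^0$ be the subgraphs induced by the nodes with $j\in T$ and with $j\notin T$. If $W<r<n$, deleting the coordinate $j$ gives
$$\Gamma_j^1\cong\Gamma(Z-j,r-1),\qquad\Gamma_j^0\cong\Gamma(Z-j,r). \tag{8}$$

For a node $x$, put $C_x=\{q>0\mid\langle q,x\rangle=h(q)\}$.

**Lemma 4.1.** *For every node $x$, the set $C_x$ is convex with non-empty interior, and $\langle q,x\rangle\le h(q)$ for all $q>0$. For every edge $xx'$, the set $C_x\cap C_{x'}$ contains a non-empty relatively open subset of the hyperplane $(x'-x)^\perp$.*

*Proof.* Let $x=x(\sigma,y,T)$, let $c$ range over the chamber of $\sigma$, and put $\lambda_0=\infty$ and $\lambda_{W+1}=0$. By (7), we have $(c,t)\in C_x$ whenever
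$$t_k>\lambda_{y+1}(c),\qquad \lambda_y(c)>t_l>0,\qquad t_k>t_l\qquad(k\in T,\ l\in Z\setminus T).$$
These conditions define a non-empty open set. Since $h$ is convex, it dominates a linear function with which it agrees on an open set. This also shows that $C_x$ is convex.

For an exchange edge moving $i$ and $j$, take $t_i=t_j>\lambda_1(c)$. For a level edge from $x$ to $x(\sigma,y+1,T-i)$, take $t_i=\lambda_{y+1}(c)$. In both cases, let the remaining coordinates of $t$ exceed $t_i$ on $T$ and lie strictly between $0$ and $t_i$ outside $T$. These points form a relatively open subset of the hyperplane, and (7) places them in $C_x\cap C_{x'}$. ◇

By a *measure* we mean a real function of finite support on $\mathbb R^N\times\mathbb R^Z$. Negative values are allowed, and $\delta_\xi$ is the unit mass at $\xi$.

For $d\neq0$, a measure $\Delta$ is *$d$-monotone* if every line $\xi+\mathbb Rd$ has total mass zero and every half-line $\xi+\mathbb R_+d$ has non-negative mass. In this case $-\Delta$ is $(-d)$-monotone. Summation by parts on each line gives
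$$\sum_\xi\Delta(\xi)\,\xi=\kappa d,\quad\text{where }\kappa\ge0,\text{ and }\kappa=0\text{ exactly if }\Delta=0. \tag{9}$$

A *lifting* of $\Gamma(Z,r)$ assigns a measure $\mu_x$ to each node $x$ so that $\mu_{x'}-\mu_x$ is $(x'-x)$-monotone for every edge $xx'$. It is *constant* if all $\mu_x$ are equal. Its *support* is the union of the supports of the $\mu_x$.

**Proposition 4.1.** *If $f_r$ has a reduction of size $m$, then $\Gamma(Z,r)$ has a non-constant lifting whose support has at most $m$ points.*

*Proof.* For each node $x$, choose $q$ in the interior of $C_x$ and a base $z^x$ that is optimal for $q$ in (2). The linear function given by $x^0+\sum_ez^x_e\xi^e$ is at most $h$ and agrees with $h$ at $q$. Near $q$ we have $h=\langle\cdot,x\rangle$. Hence
$$x^0+\sum_ez_e^x\xi^e=x .$$
So $z^x$ is optimal for every objective in $C_x$. Put $\mu_x=\sum_ez_e^x\delta_{\xi^e}$. Distinct nodes receive distinct measures, and the support has at most $m$ points.

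Consider an edge $xx'$, and let $d=x'-x$ and $\Delta=\mu_{x'}-\mu_x$. By Lemma 4.1, we can choose $q\in C_x\cap C_{x'}\subseteq d^\perp$ such that $\langle q,\xi^e\rangle=\langle q,\xi^{e'}\rangle$ holds exactly when $\xi^e-\xi^{e'}\in\mathbb Rd$. Both $z^x$ and $z^{x'}$ are optimal for $q$. By (B), they give the same mass to every level set. Taking differences of consecutive level sets, we see that $\Delta$ has mass zero on every line parallel to $d$.

The set $C_{x'}$ lies in the half-space $\langle\cdot,d\rangle\ge0$, so an interior point $q^*$ satisfies $\langle q^*,d\rangle>0$. For small $\varepsilon>0$, the objective $(1-\varepsilon)q+\varepsilon q^*\in C_{x'}$ ranks points $\xi^e$ on different lines as $q$ does. Along each line, it increases in the direction $d$. The points $\xi^e$ on a half-line can therefore be completed to a level set by adding whole lines. By (B), $z^{x'}$ gives this level set at least as much mass as $z^x$ does. So $\Delta$ is $d$-monotone. ◇

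## 5. The Lower Bound

The first step resembles the usual propagation argument for indecomposable polytopes (*cf.* Shephard [1963]).

**Lemma 5.1.** *Let $W<r<n$. A non-constant lifting of $\Gamma(Z,r)$ satisfies $\mu_x\neq\mu_{x'}$ on every edge $xx'$.*

*Proof.* Each edge has a number $\kappa$ from (9). Fix $j\in Z$. By (9), the quantity $\sum_\xi\mu_x(\xi)\xi_j$ does not change along edges that do not move $j$. It is thus constant on each of the connected graphs $\Gamma_j^1$ and $\Gamma_j^0$. So all edges moving $j$ have the same number $\kappa_j$.

Any two elements $i,j\in Z$ are moved by a common exchange edge, which gives $\kappa_i=\kappa_j$. Hence all edges have the same $\kappa$. It is positive because the lifting is not constant. ◇

**Lemma 5.2.** *Let $W<r<n$ and let $\mu$ be a non-constant lifting of $\Gamma(Z,r)$. Suppose that for each $j\in Z$ there is a number $\theta_j$ such that, for all $\xi$ with $\xi_j\ne\theta_j$, the value $\mu_x(\xi)$ is constant on $\Gamma_j^1$ and constant on $\Gamma_j^0$. Then $P$ is a near-forest.*

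*Proof.* Translating all measures, we may assume $\theta_j=0$ for all $j$.

Suppose that $\xi$ has two non-zero coordinates $i,j\in Z$. A level edge moving $j$ stays within $\Gamma_i^1$ or within $\Gamma_i^0$, so it does not change the mass at $\xi$. It also joins $\Gamma_j^1$ to $\Gamma_j^0$. Hence $\mu_x(\xi)$ is the same for all nodes $x$.

For $\eta\in\mathbb R^N$ and real $k\neq0$, let $\rho_j(\eta,k)$ be the mass at $(\eta,k\chi_j)$ on $\Gamma_j^1$ minus the mass at that point on $\Gamma_j^0$.

Consider an exchange edge that replaces $i$ by $j$. Its direction is $d=(0,\chi_j-\chi_i)$. On the line through $(\eta,k\chi_i)$ in this direction, the mass can change at only two points. It changes by $-\rho_i(\eta,k)$ at $(\eta,k\chi_i)$, and by $\rho_j(\eta,k)$ at
$$(\eta,k\chi_j)=(\eta,k\chi_i)+kd .$$
Monotonicity now shows that all $\rho_j$ equal one function $\rho$, and that
$$k\,\rho(\eta,k)\ge0\quad\text{for all }\eta,k. \tag{10}$$

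Next consider a level edge from $x(\sigma,y-1,T)$ to $x(\sigma,y,T-i)$. Its direction is $(\lambda_y^\sigma,-\chi_i)$. The change $\Delta$ along this edge is supported in $\mathbb R^N\times\mathbb R\chi_i$, and it equals $-\rho(\eta,k)$ at $(\eta,k\chi_i)$ for $k\neq0$. Every line of the given direction in this subspace has mass zero and meets $\mathbb R^N\times\{0\}$ exactly once. Therefore
$$\Delta=\sum_{\eta,k}\rho(\eta,k)\big(\delta_{(\eta+k\lambda_y^\sigma,\,0)}-\delta_{(\eta,\,k\chi_i)}\big). \tag{11}$$
By Lemma 5.1, $\rho$ is not identically zero.

Start at a fixed node of level $0$, and remove $W$ fixed elements of $T$ along the level edges belonging to $\sigma$. By (5), the last node does not depend on $\sigma$. Summing (11) along this path, we find that
$$\sum_{\eta,k}\rho(\eta,k)\sum_{y=1}^W\delta_{\eta+k\lambda_y^\sigma}$$
is the same measure on $\mathbb R^N$ for all $\sigma$. Integrating $\langle c,\cdot\rangle^3$ against it gives
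$$\sum_{\eta,k}\rho(\eta,k)\Big(W\langle c,\eta\rangle^3+3k\langle c,\eta\rangle^2\langle c,w\rangle+3k^2\langle c,\eta\rangle\,p_2^\sigma(c)+k^3p_3^\sigma(c)\Big).$$
The first two terms do not involve $\sigma$. The coefficient $\sum k^3\rho(\eta,k)$ of $p_3^\sigma$ is positive by (10). After dividing by it, we have the hypothesis of Proposition 3.1. ◇

**Proposition 5.1.** *Assume that $P$ is not a near-forest and $W\le r\le n$. Then the support of every non-constant lifting of $\Gamma(Z,r)$ has at least $\binom{n-W}{r-W}$ points.*

*Proof.* We use induction on $n$. For $r=W$ or $r=n$, the bound is $1$. So let $W<r<n$.

Fix $j\in Z$. All edges of $\Gamma_j^1$ and $\Gamma_j^0$ are parallel to the hyperplanes $\xi_j=\theta$. Restricting the measures to one such hyperplane therefore gives a lifting of each of the graphs in (8). Let $\Theta_j^1$ and $\Theta_j^0$ be the sets of those $\theta$ for which the respective lifting is non-constant. Both graphs have an edge, so both sets are non-empty by Lemma 5.1.

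If $\Theta_j^1=\Theta_j^0=\{\theta_j\}$ held for every $j$, then $P$ would be a near-forest by Lemma 5.2. So for some $j$ there are distinct numbers $\theta^1\in\Theta_j^1$ and $\theta^0\in\Theta_j^0$. Their hyperplanes are disjoint. By induction, they together contain at least
$$\binom{n-1-W}{r-1-W}+\binom{n-1-W}{r-W}=\binom{n-W}{r-W}$$
points of the support. ◇

**Theorem 5.1.** *Let $P$ be an order that is not a near-forest, with a weight $w$ satisfying the Assumption of Section 3. Let $Z$ consist of $n$ isolated elements of weight $1$, and let $W\le r\le n$. Then every reduction of the submodular function $f_r(A)=\min\{w(A),r\}$ on $P+Z$ has size at least*
$$\binom{n-W}{r-W}.$$

*Proof.* Combine Propositions 4.1 and 5.1. ◇

**Corollary 5.1.** *Fix $P$ and $w$ as in Theorem 5.1, and let $r=W+\lfloor(n-W)/2\rfloor$. Then the least size of a reduction of $f_r$ is $\Theta(2^n/\sqrt n)$ as $n\to\infty$. The constants depend only on $P$ and $w$.*

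*Proof.* The lower bound follows from Theorem 5.1. By (7), Lemma 4.1 and continuity, $h$ is the maximum of the linear functions given by the nodes of $\Gamma(Z,r)$. There are at most $|N|!\,(W+1)\binom n{\lfloor n/2\rfloor}$ nodes, and Example 2.2 applies. ◇

**Example 5.1.** Let $P$ consist of one element and its three upper neighbors. Unit weights satisfy the Assumption, with $W=3$. This gives the bound $\binom{n-3}{r-3}$ for $\min\{|A|,r\}$ stated in the Introduction.

**Example 5.2.** Take a chain $a'\prec a\prec u$ and isolated elements $v$ and $j\in Z$. This is a rooted forest, so every submodular function has a reduction of size $n+5$. Now add the single covering relation $a\prec v$, and give $a',a,u,v$ the weights $1,2,3,3$. Every reduction of $f_r$ then has size at least $\binom{n-6}{r-6}$.

We remark that, for fixed $P$, the function (7) is linear on the regions of an arrangement of $O(n^2)$ hyperplanes. So $Q(f_r)$ has only $O(n^2)$ edge directions, like an ordinary base polyhedron on $n$ elements. The condition that differences have mass zero on lines is familiar from piecewise exponential functions in toric geometry (see Anderson and Payne [2015]). Our proof uses no result of that theory, and it depends on the additional sign condition through (10).

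## 6. Submodular Flows

Consider a directed graph with node set $V$, bounds $\underline z\le\overline z$ on its arcs (possibly infinite), and a submodular system $(\mathcal D,g)$ on $V$ with $g(V)=0$. Write $\mathrm{in}(S)$ and $\mathrm{out}(S)$ for the sets of arcs entering and leaving $S$. The *submodular flow polyhedron* of Edmonds and Giles [1977] is given by
$$\underline z\le z\le\overline z,\qquad z(\mathrm{in}(S))-z(\mathrm{out}(S))\le g(S)\quad(S\in\mathcal D).$$
Crossing families yield the same non-empty polyhedra (see Fujishige [1991]). We use the feasibility theorem of Frank [1984].

> (F) The polyhedron is non-empty if and only if $\underline z(\mathrm{in}(S))-\overline z(\mathrm{out}(S))\le g(S)$ for all $S\in\mathcal D$.

We say that $f$ has a *flow representation* if $Q(f)$ is the projection of a submodular flow polyhedron onto a subset $N$ of its coordinates.

On a rooted forest, every submodular $f$ has a flow representation. Take the system of Example 2.1, and let the arc $i$ lead to the node $i$ from its upper neighbor, or from $0$ if there is none. The arcs entering an ideal are then its maximal elements, and no arc leaves it.

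**Theorem 6.1.** *Let $P=P_1+P_2+P_3$, where $P_1$ has a fork, $P_2$ has two distinct comparable elements and $P_3$ is non-empty. Then some integer-valued submodular function on the antichains of $P$ has no flow representation.*

*Proof.* Choose a fork $a$ with upper neighbors $u,v$ in $P_1$, elements $b\prec b'$ in $P_2$, and an element $o$ in $P_3$. Take a strictly increasing weight $w$. After multiplying its values on $P_2$ by a large integer, we have
$$w_a(w_{b'}-w_b)>w_uw_v. \tag{12}$$
Let $f(A)=-w(A)^2$, and suppose that $f$ has a flow representation.

Coordinates in $Q(f)$ can be decreased at will. So the projection of $Q(f)$ onto the six chosen coordinates is the polyhedron of the restriction of $f$ to the induced order. We may therefore assume $N=\{a,u,v,b,b',o\}$. By Lemma 2.2, $f$ is strictly submodular.

*Step 1: Faces.* Let $\mathcal C$ be a maximal chain. An antichain $A\notin\mathcal C$ is incomparable with some $C\in\mathcal C$. If $A$ were tight at $x^{\mathcal C}$, then (1) and (G) would give
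$$f(A)+f(C)\le f(A\vee C)+f(A\sqcap C),$$
which is false. So $Q(f)$ is a simplicial cone near $x^{\mathcal C}$. It follows that every non-empty antichain defines a facet, and that the facets of two distinct comparable antichains meet in a face of codimension two.

*Step 2: Cuts.* For $S\subseteq V$, define $\nu(S)\in\{0,\pm1\}^N$ to be $1$ on the arcs of $N$ entering $S$, $-1$ on those leaving $S$, and $0$ otherwise. Then
$$\nu(S)+\nu(S')=\nu(S\cup S')+\nu(S\cap S').$$
Apply (F) with the values on $N$ fixed. It shows that $Q(f)$ is described by bounds on single variables and by the inequalities
$$\langle\nu(S),x\rangle\le G(S):=g(S)+\overline z(\mathrm{out}(S)\setminus N)-\underline z(\mathrm{in}(S)\setminus N)\qquad(S\in\mathcal D). \tag{13}$$
Since $\underline z\le\overline z$, the function $G$ is submodular. From now on we consider only sets with $G(S)<\infty$. They are closed under union and intersection, and they satisfy $\nu(S)\ge0$ because coordinates can be decreased.

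Let $S(i)\in\{0,1,2\}$ count the ends of the arc $i\in N$ that lie in $S$. Since no such arc leaves $S$, union and intersection act on these numbers as maximum and minimum. Moreover, $\nu(S)_i=1$ exactly if $S(i)=1$.

By Step 1, $\nu(S)=\chi_A$ implies $G(S)\ge f(A)$. If $|A|\ge2$, the facet of $A$ must occur in (13). So there is a set $S_A$ with $\nu(S_A)=\chi_A$ and $G(S_A)=f(A)$.

*Step 3: Comparable antichains.* Let $A<B$ be two such antichains, both containing $o$. By submodularity, the inequalities of $S_A\cap S_B$ and $S_A\cup S_B$ are tight on the common face of $A$ and $B$. Their normals thus lie in the span of $\chi_A$ and $\chi_B$. They are $(0,1)$-vectors with a $1$ at $o$, and their sum is $\chi_A+\chi_B$. So they are $\chi_A$ and $\chi_B$ in some order. Accordingly, one of the following holds:

($+$) $S_B=2$ on $A\setminus B$, and $S_A=0$ on $B\setminus A$;

($-$) $S_B=0$ on $A\setminus B$, and $S_A=2$ on $B\setminus A$.

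*Step 4: The contradiction.* Consider the antichains
$$A_0=\{a,b,o\},\quad A_1=\{u,b,o\},\quad A_2=\{v,b,o\},\quad A_3=\{a,b',o\},\quad A_4=\{u,v,b',o\},$$
and write $S_k=S_{A_k}$. We have $A_0<A_k<A_4$ for $k=1,2,3$. The remaining argument is symmetric under exchanging $0$ with $2$ and $\cap$ with $\cup$. So assume that $(A_0,A_4)$ is of type ($+$).

Then $S_0=0$ on $u,v,b'$, and $S_4=2$ on $a,b$. This forces type ($+$) for all pairs $(A_0,A_k)$ and $(A_k,A_4)$. In the coordinates $(a,u,v,b,b',o)$, we obtain
$$S_1=(2,1,0,1,0,1),\qquad S_2=(2,0,1,1,0,1),\qquad S_3=(1,0,0,2,1,1).$$
Two applications of submodularity give
$$G(S_1)+G(S_2)+G(S_3)\ \ge\ G(S_1\cup S_2)+G((S_1\cap S_2)\cup S_3)+G(S_1\cap S_2\cap S_3).$$
Reading off the normals on the right, we conclude that
$$f(A_1)+f(A_2)+f(A_3)\ \ge\ f(\{u,v,b,o\})+f(\{b',o\})+f(\{a,b,o\}). \tag{14}$$
The left side minus the right side equals $2\big(w_uw_v-w_a(w_{b'}-w_b)\big)$. This is negative by (12), a contradiction. ◇

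**Example 6.1.** On the six-element order of the proof, take $w=(1,2,2,1,6,1)$. Then (14) would read $-96\ge-94$.

### 6.1 Classes of Orders

The two theorems determine how far the reduction of Faigle and Kern extends to classes closed under disjoint unions.

**Corollary 6.1.** *Let $\mathcal K$ be a class of finite orders that contains the one-element order and is closed under disjoint unions. The following are equivalent:*

(a) *Every member of $\mathcal K$ is a rooted forest.*

(b) *Every submodular function on a member $(N,\preceq)$ of $\mathcal K$ has a reduction of size at most $|N|+1$.*

(c) *These functions have reductions of size $o(2^{|N|}/\sqrt{|N|})$, uniformly as $|N|\to\infty$.*

(d) *All these functions have flow representations.*

*Proof.* Example 2.1 and the network preceding Theorem 6.1 show that (a) implies (b) and (d). Clearly (b) implies (c).

Suppose that $P\in\mathcal K$ has a fork. Then $P+P$ is not a near-forest, so Corollary 5.1 refutes (c) on the orders $P+P+Z$. Theorem 6.1 refutes (d) on $P+P+\{o\}$. ◇

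We close with the two cases left undecided. The first is whether all submodular functions on near-forests have reductions of polynomial size. Our method stops there: the three-element order with one fork satisfies the hypothesis of Proposition 3.1. The second is whether $Q(f)$ is always a linear image, rather than a coordinate projection, of a submodular flow polyhedron of polynomial size.
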